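# The Optimal Average Cost as a Function of the Sharing Period in Decentralized Stochastic Control: Characterization, Convergence, and a Dichotomy for Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J_K$ be the optimal average cost of a team whose agents pool their information every $K$ steps, and let $J_\infty$ be the optimal cost without sharing. We determine which functions $K\mapsto J_K$ arise from finite models with real-valued costs. The only constraints are that $J_K\le J_L$ when $K$ divides $L$, and that $J_K\le J_\infty$. After normalization, a single one-parameter family of finite two-agent models realizes all such functions. There is also a model with rational data in which a period $K\ge2$ is useful exactly when $K$ is prime.

We then ask when periodic sharing approximates the completely decentralized problem. For standard Borel spaces and bounded costs, $J_K\to J_\infty$ if the plant uniformly forgets its initial state in open loop and each measurement channel is minorized. The same bound holds for normalized discounted costs, uniformly in the discount factor. For finite sensors the channel condition is exact: if one sensor violates it, every function above occurs already among forgetting plants. A Doeblin condition on the transition kernel does not replace it.

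## 1 Problem Description

We use the model of Mrani-Zentar and Yüksel [1]. There are $N\ge2$ agents. The state space $\mathbb X$, the action spaces $\mathbb U^i$ and the measurement spaces $\mathbb Y^i$ are standard Borel, and

$$x_0\sim\mu,\qquad x_{t+1}\sim\tau(\cdot\mid x_t,\mathbf u_t),\qquad \mathbf y_t\sim\prod_{i=1}^NQ^i(\cdot\mid x_t).$$

Bold letters denote tuples over the agents. The cost $c(x,\mathbf u)$ is bounded and measurable. We allow it to take either sign, since adding a constant to $c$ shifts all optimal costs equally. A model is *finite* if all its spaces are finite.

### 1.1 Information structures

At time $t$, Agent $i$ knows $y^i_{[0,t]}$, $u^i_{[0,t-1]}$ and the common information $I^C_t$.

(i) *$K$-step periodic information sharing pattern (KSPISP).* For $qK\le t<(q+1)K$, we have $I^C_t=(\mathbf y_{[0,qK-1]},\mathbf u_{[0,qK-1]})$.

(ii) *Completely decentralized information structure (CDIS).* Here $I^C_t$ is empty. We label this case $K=\infty$.

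Let $\Gamma_K$ be the corresponding set of deterministic Borel team policies, and put

$$J_K=\inf_{\gamma\in\Gamma_K}\limsup_{T\to\infty}\frac1T\sum_{t<T}E^\gamma[c(x_t,\mathbf u_t)],\qquad J^\beta_K=\inf_{\gamma\in\Gamma_K}(1-\beta)\sum_{t\ge0}\beta^tE^\gamma[c(x_t,\mathbf u_t)].$$

We call $(J_K)_{K\in\mathbb N\cup\{\infty\}}$ the *profile* of the model.

### 1.2 Dependence on the period

We adopt the convention that every $K$ divides $\infty$, and that $\infty$ divides no positive integer. A real family $(a_K)_{K\in\mathbb N\cup\{\infty\}}$ is *divisor-monotone* if $a_K\le a_L$ whenever $K\mid L$. If $K\mid L$ then $\Gamma_L\subset\Gamma_K$, so every profile is divisor-monotone.

One motivation given in [1] for studying the KSPISP is that it approximates the CDIS for large $K$. For fixed $\beta$ this holds because nothing is shared before time $K$, so that

$$0\le J^\beta_\infty-J^\beta_K\le\beta^K(\sup c-\inf c).$$

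This bound says nothing when the horizon spans many periods. We study that regime through two questions. *Which profiles are possible? For which measurement channels must a profile converge to $J_\infty$, if the plant forgets its initial state?*

## 2 Literature Review and Contributions

### 2.1 Literature review

Periodic coordination of linear systems goes back to Chong and Athans [2]. Separation results for periodic sharing with finite spaces appear in [3, 4], and the pattern is covered by the common information approach [5]. The paper [1] treats the centralized reduction for standard Borel spaces. These structural results concern one period at a time. We know of no earlier description of the possible dependence on the period.

Our construction uses ideas from probabilistic automata. Rabin [6] observed that one real parameter can give a finite automaton infinitely much information. Freivalds [7] tested the equality of two counts by comparing exponentially small probabilities. Condon and Lipton [8] used such tests to verify counter machines, which leads to the undecidability of average cost POMDPs [9]. Closest in technique, Dimitrijevs and Yakaryılmaz [10] showed that finite verifiers with real transition probabilities can verify every language in a weak sense.

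Those results separate acceptance from rejection by a gap. We need one model whose values under infinitely many information structures are all prescribed exactly. The plant is not told $K$ and must infer it through a noisy sensor. Moreover, sharing reveals information about past tests, so the agents must be prevented from keeping only the lucky ones.

For a single controller, bounds on the span of the value function follow from concavity and accessibility of beliefs [11, 12]. Step 2 in the proof of Theorem 4.1 adapts that idea. The single-controller arguments then iterate through the posterior, which no agent has under the CDIS.

Our forgetting condition is the ergodicity condition used for blind stochastic games in [13]; see [14] for games with public signals. Its pairing with a condition on the channels parallels filter stability, where ergodicity of the signal is insufficient [15] but suffices with nondegenerate measurements [16]. The device of storing a finite system's memory with the agents in encrypted form, used in Section 4.3, comes from interactive proofs [17].

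### 2.2 Main contributions

(1) **On the possible profiles.** Fix finite sensors, at least one of them informative. The profiles of finite models with these sensors are exactly the divisor-monotone families (Theorem 3.1). Irregular profiles also occur with rational data (Corollary 3.1).

(2) **On approximating the CDIS.** For standard Borel models with a forgetting plant and minorized channels, we bound $J_\infty-J_K$ and $J^\beta_\infty-J^\beta_K$ by a quantity that tends to zero and depends on neither $\beta$ nor $\mu$. It is $O(K^{-1}\log K)$ for finite state and action spaces (Theorem 4.1).

(3) **On the necessity of the channel condition.** For given finite sensors, either every finite forgetting model has $J_K\to J_\infty$, or such models realize every divisor-monotone family. The first case holds exactly when all the sensors are minorized (Theorem 4.2). Without a channel condition, neither exact forgetting in three steps nor a Doeblin condition on $\tau$ gives convergence to $J_\infty$ (Propositions 4.1 and 4.2).

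### 2.3 Notation and preliminaries

We write $\mathbb N=\{1,2,\dots\}$ and $\operatorname{ch}(v)=(2^v+2^{-v})/2$.

A *sensor* is a stochastic matrix $W(y\mid\xi)$ from a finite input set $\Xi$ to a finite output set. It is *informative* if its rows are not all equal. It is *minorized* if some output has positive probability under every input. A sensor that is not minorized is informative.

A model *has sensors* $W^1,\dots,W^N$ if $Q^i(\cdot\mid x)=W^i(\cdot\mid\xi^i(x))$ for some maps $\xi^i$ from $\mathbb X$ to the input sets.

## 3 Characterization of the Profiles of Finite Models

**Theorem 3.1.** *Fix $N\ge2$ sensors, at least one of which is informative. A family $(a_K)_{K\in\mathbb N\cup\{\infty\}}$ is the profile of a finite model with these sensors if and only if it is divisor-monotone.*

*The model can be chosen so that also $\lim_{\beta\uparrow1}J_K^\beta=a_K$ for every $K$. Among families with $a_1=0$ and $a_\infty=1$, its spaces, cost and initial law can be kept fixed, with $\tau$ depending on the family through one real parameter.*

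We first encode the numbers $a_n$ in a finite program. We then build a plant that charges a team about $a_n$ if it executes the program and demonstrates two sharing times at distance $n$.

### 3.1 Counter programs

**Definition 3.1.** A *counter program* consists of a finite set $\mathcal C$ of counters and a finite directed graph, with an entry node and a different exit node. The exit is the only node without outgoing edges. Each edge $e$ carries

- an increment $r(e)\in\mathbb R^{\mathcal C}$,
- a mark $o(e)\in\{0,1\}$,
- a set $Z(e)\subset\mathcal C$ of counters to be read.

Edges into the exit have $Z(e)=\mathcal C$. The entry has an *idle loop*, with $r=0$, $o=0$ and $Z=\emptyset$.

A *run* $\rho$ is a path from the entry to the exit, and $|\rho|$ is its length. The counters start at zero. Traversing $e$ adds $r(e)$ to them. The value of each counter in $Z(e)$ is then recorded as a *reading*, and that counter is reset to zero. Define

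$$n(\rho)=\sum_{e\text{ along }\rho}o(e),\qquad R(\rho)=\prod_{\text{readings }v}\operatorname{ch}(v),\qquad\theta(\rho)=9\,\frac{R(\rho)-1}{R(\rho)+1}.$$

We call $\theta(\rho)\ge0$ the *price* of the run. Since $\operatorname{ch}(1)=5/4$, a run with a reading of absolute value at least $1$ has price at least $1$. For $n\in\mathbb N$, put

$$\theta_n=\min\big\{1,\ \inf\{\theta(\rho):n(\rho)=n\}\big\}.$$

**Lemma 3.1.** *For every sequence $(a_n)_{n\in\mathbb N}$ in $[0,1]$, there is a program with three counters such that $\theta_n=a_n$ for all $n$. The program depends on the sequence only through one increment $\alpha\in[0,1]$.*

**Proof.**

**Step 1: The program.** The counters are $A,B,C$. Each bracket below is an edge, and $X?$ reads the counter $X$. A starred group may be repeated any number of times, including zero; it is entered and left by edges that do nothing. For $X\in\{A,C\}$, let

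$$\mathrm{Mult}_k(X)=[X\mathrel{-}=1,\ B\mathrel{+}=k]^*\ [X?]\ [B\mathrel{-}=1,\ X\mathrel{+}=1]^*\ [B?].$$

Suppose this block is entered with $B=0$ and $X$ an integer. Its two readings can both vanish if and only if $X\ge0$. When they do, the block multiplies $X$ by $k$ and leaves $B=0$.

After the idle loop, the program consists of five lines:

1. $[A\mathrel{+}=1,\ \text{mark}]\ [A\mathrel{+}=2,\ \text{mark}]^*$
2. $\mathrm{Mult}_2(A)^*$
3. $[C\mathrel{+}=1]\ \big([A\mathrel{-}=1]\ \mathrm{Mult}_2(C)\big)^*\ [A?]$
4. $[A\mathrel{+}=1]\ \big([C\mathrel{-}=1]\ \mathrm{Mult}_3(A)\big)^*\ [C?]$
5. $[A\mathrel{-}=1,\ B\mathrel{+}=\alpha]^*\ [B\mathrel{-}=4]^*\ [A?,B?,C?]$

Every reading except the last reading of $B$ is an integer. Call a run *exact* if all these integer readings vanish. Other runs have price at least $1$.

Consider an exact run with $n$ marks. After line 2, $A=k:=2^i(2n-1)$ for some $i\ge0$. After line 3, $C=2^k$. After line 4, $A=M_k:=3^{2^k}$. The last reading of $B$ is therefore $M_k\alpha-4m$ for some integer $m\ge0$. Every choice of $n\ge1$ and $i,m\ge0$ arises from an exact run.

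**Step 2: Choice of $\alpha$.** Choose $d_n\in[0,1]$ such that $R=\operatorname{ch}(d_n)$ gives the price $a_n$. Each $k\ge1$ has a unique representation $k=2^i(2n_k-1)$.

We construct nested closed intervals $I_k$ of length $5/M_k^2$, starting with $I_0=[0,5/9]$. Since $M_k=M_{k-1}^2$, the interval $M_kI_{k-1}$ has length $5$. As $5/M_k\le1$, it contains an interval

$$[\,4m+d_{n_k},\ 4m+d_{n_k}+5/M_k\,]$$

with $m\ge0$ an integer. Let $I_k$ be this interval divided by $M_k$, and let $\alpha$ be the common point of the $I_k$.

Because $d_{n_k}+5/M_k\le2$, we have

$$d_{n_k}\le\min_{m\ge0}|M_k\alpha-4m|\le d_{n_k}+5/M_k.$$

Fix $n$ and let $i\to\infty$. The infimum of the prices of exact runs with $n$ marks is then $a_n$. ∎

### 3.2 A plant that tests the sharing period

**Proposition 3.1.** *Fix sensors as in Theorem 3.1 and a counter program. Put $b_K=\inf\{\theta_n:n\in\mathbb N,\ K\mid n\}$ for finite $K$, and $b_\infty=1$. There is a finite model with these sensors, whose cost depends only on the state, such that for every $K$:*

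*(a) $E^\gamma[c(x_T)]\ge b_K$ for all $\gamma\in\Gamma_K$ and all $T\ge0$;*

*(b) for every $\eta>0$, some $\gamma\in\Gamma_K$ has $\lim_{T}E^\gamma[c(x_T)]\le b_K+\eta$.*

*Consequently $J_K=\lim_{\beta\uparrow1}J^\beta_K=b_K$.*

**Proof.** We may assume that $W^1$ is informative. Let $\Xi$ be its input set.

**Step 1: Measurements and actions.** Let $(\xi_t)_{t\ge-1}$ be i.i.d. uniform on $\Xi$, and feed $\xi_t$ to $W^1$ at time $t$. The other sensors receive constant inputs, so their outputs are independent noise. Put

$$p_0=\frac1{|\Xi|},\qquad p_1=\frac1{|\Xi|}\sum_y\max_\xi W^1(y\mid\xi).$$

These are the best probabilities of guessing $\xi_t$ without and with $y^1_t$. Since $W^1$ is informative, $p_1>p_0$.

Call the exit node $\mathsf F$. Add two nodes $\mathsf D,\mathsf L$ and the edges

$$\mathsf F\to\mathsf D,\quad\mathsf F\to\mathsf L,\quad\mathsf D\to\mathsf D,\quad\mathsf D\to\mathsf L,\quad\mathsf L\to\text{entry}.$$

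The plant keeps a node $v_t$, with $v_0$ the entry.

Only Agent 2 has more than one action. Its action specifies an outgoing edge for each node, along which $v_t$ moves, and a guess $g_t\in\Xi$. Thus Agent 2 determines the path $(v_t)$. The *score* of the guess is

$$S_t=\frac{p_1-\mathbf 1\{g_t=\xi_{t-1}\}}{p_1-p_0}.$$

A *round* begins at time $0$ and after each visit to $\mathsf L$. A complete round consists of a run $\rho$ that reaches $\mathsf F$ at a time $t_1$, followed by a wait that reaches $\mathsf L$ at a time $t_2>t_1$.

**Step 2: State and cost.** The state is $x_t=(\xi_{t-1},\xi_t,v_t,\zeta_t)$. The hidden component $\zeta_t$ is one of the following:

- *active*, with a label $(j,s,\sigma)\in\{0,1\}\times\{0,1,2\}\times\{-1,1\}^{\mathcal C}$;
- *dormant*;
- *frozen*, with a value $f$ from a finite set.

The cost is $f$ if $\zeta_t$ is frozen, and $1$ otherwise. A frozen $\zeta$ never changes. A dormant $\zeta$ stays dormant until the round ends. At the start of each round, including the first, a $\zeta$ that is not frozen becomes active with a fresh uniform label.

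Let $p=2^{-L}$, where $L$ is an integer with $L\ge2o(e)+\|r(e)\|_1$ for all program edges. An active $\zeta_t$ evolves by the first of the following rules that applies.

1. If $v_t=\mathsf L$, or if $v_t=\mathsf F$ and $s=0$, it freezes with the value
$$f=9(2j-1)+\lambda_s+3S_t,\qquad(\lambda_0,\lambda_1,\lambda_2)=(7,-14,7).$$
2. If $v_t\in\{\mathsf F,\mathsf D\}$, it stays active with probability $2^{-s}$ and otherwise becomes dormant.
3. Along a program edge $e$, it stays active with probability $p\,2^{\,s\,o(e)+j\langle\sigma,r(e)\rangle}$ and otherwise becomes dormant. The signs $\sigma_X$ with $X\in Z(e)$ are then redrawn independently and uniformly.

**Step 3: The cost of a round.** Let $\mathcal G$ be the $\sigma$-field generated by all the $\xi_t$ and $\mathbf y_t$. These variables do not depend on $\zeta$, and they determine the actions. Given $\mathcal G$, the process $\zeta$ therefore follows the rules above along a fixed path with fixed scores.

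Consider a round whose run $\rho$ is completed. Write $n=n(\rho)$, $R=R(\rho)$ and

$$w=\tfrac16\,p^{|\rho|}\,P(\zeta\text{ is not frozen at the start of the round}\mid\mathcal G).$$

The sign of a counter is constant from one reset through the next reading, and the increments over that stretch add up to the reading $v$. Averaging $2^{\pm v}$ over the sign gives $\operatorname{ch}(v)$. Hence the conditional probability of being active at $t_1$ with given $(j,s)$ is $wR^j2^{sn}$.

The wait multiplies this by $2^{-s(t_2-t_1)}$. So the conditional probability of freezing in this round with given $(j,s)$ is

$$wR^jz^s,\qquad z=2^{\,n-(t_2-t_1)}.$$

The freezing transition occurs at $t_1$ when $s=0$, and at $t_2$ otherwise.

Put $\omega=w(1+R)$, so that $\sum_jwR^j\cdot9(2j-1)=\omega\,\theta(\rho)$. Let $\kappa_t$ be the conditional probability of a freezing transition at time $t$. Then $\kappa_{t_1}=\omega$ and $\kappa_{t_2}=\omega(z+z^2)$, and $\kappa_t=0$ at all other times.

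Fix $T$. For a round that reaches $\mathsf F$ but not $\mathsf L$ before time $T$, read $z$ as $0$ below. For every constant $b$, summing over $(j,s)$ and over the rounds with $t_1<T$ gives

$$
\begin{aligned}
E[c(x_T)-b\mid\mathcal G]={}&(1-b)\,P(\zeta_T\text{ is not frozen}\mid\mathcal G)+3\sum_{t<T}\kappa_tS_t\\
&+\sum_{\text{rounds}}\omega\Big[(\theta(\rho)-b)(1+z+z^2)+7(1-z)^2\Big].
\end{aligned}\tag{1}
$$

**Step 4: The scores.** For $t\ge1$, let $\mathcal H_t$ be generated by $y^1_{[0,t-2]}$ and by $y^i_{[0,t]}$ for $i\ge2$. The pair $(\xi_{t-1},y^1_{t-1})$ is independent of $\mathcal H_t$.

The weight $\kappa_t$ depends only on the edges chosen up to time $t-1$. It is therefore $\mathcal H_t$-measurable for every $K$. In other words, Agent 2 commits to a test before it can see the relevant measurement.

If $K\nmid t$, then $g_t$ is $\mathcal H_t$-measurable, so $E[S_t\mid\mathcal H_t]=1$. If $K\mid t$, then $g_t$ may also depend on $y^1_{t-1}$. In that case $E[S_t\mid\mathcal H_t]\ge0$, with equality for the maximum likelihood guess. Thus

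$$E[\kappa_tS_t]\ge E[\kappa_t]\,\mathbf 1\{K\nmid t\}.\tag{2}$$

**Step 5: Proof of (a).** Take $b=b_K\in[0,1]$. By (1) and (2), it suffices to show that, for each round,

$$(\theta(\rho)-b_K)(1+z+z^2)+7(1-z)^2+3\cdot\mathbf 1\{K\nmid t_1\}+3(z+z^2)\mathbf 1\{K\nmid t_2\}\ge0.$$

The last term is absent when $z=0$. Note that $\theta(\rho)-b_K\ge-1$. There are three cases.

- If $z\ne1$, then $z\le1/2$ or $z\ge2$. Hence $7(1-z)^2-(1+z+z^2)=3(2z-1)(z-2)\ge0$.
- If $z=1$ and $K$ fails to divide $t_1$ or $t_2$, the first term is at least $-3$, and the last two contribute at least $3$.
- If $z=1$ and $K$ divides both times, then $K$ divides $t_2-t_1=n\ge1$. Hence $\theta(\rho)\ge\theta_n\ge b_K$.

**Step 6: Proof of (b).** Idling forever costs $1$, which settles the case $b_K=1$. Otherwise $K$ is finite, and there is a run $\rho$ such that $n(\rho)$ is a positive multiple of $K$ and $\theta(\rho)\le b_K+\eta$.

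In each round, Agent 2 idles for fewer than $K$ steps and then follows $\rho$, so that $K\mid t_1$. It waits until $t_2=t_1+n(\rho)$, and uses the maximum likelihood guess at $t_1$ and $t_2$. Idling changes neither $n$ nor $R$. Thus $z=1$ in every round, and $E[\kappa_tS_t]=0$ for all $t$.

Each round freezes at least a fraction $p^{|\rho|+K}$ of the remaining probability. So $\zeta$ freezes almost surely, and $\omega\to0$ along the rounds. With $b=\theta(\rho)$, the bracket in (1) vanishes for every completed round. Hence $E[c(x_T)]\to\theta(\rho)$. ∎

**Proof of Theorem 3.1.** Necessity was noted in Section 1.2. Conversely, let $(a_K)$ be divisor-monotone, so that $a_1\le a_K\le a_\infty$. If $a_1=a_\infty$, use a constant cost. Otherwise, by an increasing affine change of the cost, we may assume $a_1=0$ and $a_\infty=1$.

Apply Proposition 3.1 to the program of Lemma 3.1, with $L=4$. Divisor-monotonicity gives $b_K=\inf_{K\mid n}a_n=a_K$ for finite $K$, and $b_\infty=1=a_\infty$. The family enters only through the factors $2^{\pm\alpha}$ in rule 3. ∎

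**Remark 3.1.** The costs at prime periods can be any bounded sequence, so $J_K$ need not converge. Also, any finite collection of strict inequalities among the $a_K$ holds for the discounted costs $J^\beta_K$ once $\beta$ is close enough to $1$.

There are uncountably many profiles, so rational data cannot realize them all. They do suffice for highly irregular ones.

**Corollary 3.1.** *Let $\Lambda\subset\mathbb N$ be recursively enumerable. There is a finite two-agent model with rational data and strictly positive channels in which $J_K=0$ if $K$ divides an element of $\Lambda$, and $J_K=J_\infty=1$ otherwise. In particular, there is such a model with $J_K=0$ for prime $K$ and $J_K=1$ for composite $K$.*

**Proof.** See the Appendix.

## 4 Approximation of the Completely Decentralized Problem and a Dichotomy for Sensors

### 4.1 Convergence for standard Borel models

For a fixed action sequence $\mathbf u=(\mathbf u_0,\dots,\mathbf u_{m-1})$, let $\tau_{\mathbf u}(\cdot\mid x)$ be the law of $x_m$ when $x_0=x$. Put

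$$\varphi(m)=\sup_{\mathbf u,\,x,\,x',\,B}\big|\tau_{\mathbf u}(B\mid x)-\tau_{\mathbf u}(B\mid x')\big|.$$

**Definition 4.1.** The model is *forgetting* if $\varphi(m)\to0$. Since $\varphi$ is submultiplicative, the decay is then geometric.

**Assumption 4.1.** For each $i$ there are $\delta_i>0$ and a probability measure $\psi^i$ such that $Q^i(\cdot\mid x)\ge\delta_i\psi^i$ for all $x$. We write $\delta=\prod_i\delta_i$ and $\psi=\prod_i\psi^i$.

This holds for minorized sensors, and for any channel followed by an erasure of fixed positive probability. It also holds if $\mathbb X$ is compact and the channels have densities that are continuous in $x$, as in [1], and strictly positive.

**Theorem 4.1.** *Suppose $0\le c\le1$ and Assumption 4.1 holds. For all $K,m\in\mathbb N$, all $\beta\in(0,1)$ and all $\mu$,*

$$\max\big\{J_\infty-J_K,\ J^\beta_\infty-J^\beta_K\big\}\le\frac{2m\,\delta^{-m}}K+\varphi(m).$$

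*In particular, for a forgetting model both gaps are $O(K^{-a})$ for some $a>0$. If in addition the state and action spaces are finite, they are at most $C\log(K+1)/K$. The constants depend on neither $\beta$ nor $\mu$.*

**Proof.** Fix $\beta\in(0,1]$, where $\beta=1$ serves for the average cost. For $\gamma\in\Gamma_\infty$, define

$$V_n(x,\gamma)=E^\gamma_x\sum_{t<n}\beta^tc(x_t,\mathbf u_t),\qquad\ell_n=\inf_{x,\gamma}V_n(x,\gamma),\qquad\Delta_K=\inf_\gamma\sup_xV_K(x,\gamma)-\ell_K.$$

Clearly $0\le\Delta_K\le K$.

**Step 1: The gap is at most $\Delta_K/K$.** Let $\gamma\in\Gamma_K$. Given $I^C_{qK}$ and $x_{qK}$, the agents follow a CDIS policy during period $q$. The expected cost of that period, discounted from its start, is therefore at least $\ell_K$.

Choose $\gamma^*$ with $\sup_xV_K(x,\gamma^*)\le\ell_K+\Delta_K+\eta$. Consider the CDIS policy that follows $\gamma$ in the first period and restarts $\gamma^*$ in each later period. It loses at most $\Delta_K+\eta$ per period after the first. This proves the claim for the average cost. For the discounted cost, use

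$$(1-\beta)\sum_{q\ge1}\beta^{qK}=\frac{\beta^K}{1+\beta+\dots+\beta^{K-1}}\le\frac1K.$$

**Step 2: A good policy remains good after pure noise.** Choose $x^*$ and $\gamma\in\Gamma_\infty$ with $V_K(x^*,\gamma)\le\ell_K+\eta$. For a sequence $y$ of joint measurements and $0\le k<K$, let

- $\mathbf u_0(y),\dots,\mathbf u_{k-1}(y)$ be the actions that $\gamma$ takes along $y$;
- $\pi^y_k$ be the law of $x_k$ when these actions are applied from $x^*$ in open loop;
- $\gamma^{y,k}\in\Gamma_\infty$ be the continuation of $\gamma$ after the first $k$ measurements of $y$.

Define the regret

$$G_k(y,x)=\beta^k\big(V_{K-k}(x,\gamma^{y,k})-\ell_{K-k}\big)\in[0,K].$$

Dropping the first $k$ costs gives

$$\beta^k\ell_{K-k}+E^\gamma_{x^*}[G_k(\mathbf y,x_k)]\le\ell_K+\eta.\tag{3}$$

We also have $\ell_K\le\ell_{K-k}+\sum_{t=K-k}^{K-1}\beta^t$ and $\ell_{K-k}\le\sum_{t<K-k}\beta^t$. Together these give

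$$\ell_K-\beta^k\ell_{K-k}\le\sum_{t<k}\beta^t\le k.$$

By Assumption 4.1, the joint law of $(\mathbf y_{[0,k-1]},x_k)$ dominates the measure $\delta^k\psi^{\otimes k}(dy)\,\pi^y_k(dx)$. Since $G_k\ge0$, inequality (3) yields

$$\iint G_k(y,x)\,\pi^y_k(dx)\,\psi^{\otimes k}(dy)\le(k+\eta)\,\delta^{-k}.\tag{4}$$

**Step 3: The general bound.** We may assume $m<K$. By (4), some $y$ satisfies $\int G_m(y,x)\pi^y_m(dx)\le(m+\eta)\delta^{-m}$. Let $\gamma^*$ apply $\mathbf u_0(y),\dots,\mathbf u_{m-1}(y)$ in open loop and then follow $\gamma^{y,m}$.

From any initial state $x$, the law of $x_m$ differs from $\pi^y_m$ by at most $\varphi(m)$ on every set. Hence

$$V_K(x,\gamma^*)\le m+\beta^m\ell_{K-m}+(m+\eta)\delta^{-m}+K\varphi(m).$$

By (3), $\beta^m\ell_{K-m}\le\ell_K+\eta$. Letting $\eta\downarrow0$ gives $\Delta_K\le2m\delta^{-m}+K\varphi(m)$. For a forgetting model, taking $m$ to be a small multiple of $\log K$ gives the polynomial rate.

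**Step 4: Finite spaces.** Let $L=2^{|\mathbb X|}$ and $\eta=1$. We may assume $K>L$. Summing (4) over $0\le k\le L$ gives one sequence $y$ such that

$$\int G_k(y,x)\,\pi^y_k(dx)\le(L+1)^2\delta^{-L}\qquad\text{for all }k\le L.$$

For some $j<k\le L$, the measures $\pi^y_j$ and $\pi^y_k$ have the same support $\mathbb S$. The action word $(\mathbf u_j(y),\dots,\mathbf u_{k-1}(y))$ then leads from $\mathbb S$ into $\mathbb S$ with probability one. If $\tau_{\min}$ is the least positive transition probability, then

$$G_j(y,x)\le C_1:=(L+1)^2(\delta\tau_{\min})^{-L}\qquad\text{for }x\in\mathbb S.$$

Choose a multiple $m\ge L$ of $k-j$ with $K\varphi(m)\le1$ and $m=O(\log K)$. If $m\ge K$, then $\Delta_K\le m$. Otherwise, repeat the word for $m$ steps and then follow $\gamma^{y,j}$. From any initial state, $P(x_m\notin\mathbb S)\le\varphi(m)$. For $x\in\mathbb S$, inequality (3) gives

$$\beta^mV_{K-m}(x,\gamma^{y,j})\le\beta^jV_{K-j}(x,\gamma^{y,j})\le\ell_K+1+C_1.$$

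Thus $\Delta_K\le m+2+C_1$. ∎

**Remark 4.1.** The finite-space rate is optimal up to the logarithm. Take the state $(\xi_{t-1},\xi_t)$ of Section 3.2, with $W^1$ informative and minorized, and the cost $\mathbf 1\{g_t\ne\xi_{t-1}\}$. Then $J_\infty-J_K=(p_1-p_0)/K$.

### 4.2 The dichotomy

**Theorem 4.2.** *Fix $N\ge2$ sensors.*

*(a) If all of them are minorized, then every finite forgetting model with these sensors satisfies $J_\infty-J_K=O(K^{-1}\log K)$.*

*(b) If one of them is not minorized, then every divisor-monotone family is the profile of a finite forgetting model with these sensors.*

**Proof.** Part (a) follows from Theorem 4.1 after rescaling the cost.

For (b), suppose $W^1$ is not minorized. It is then informative, so Section 3.2 gives a model with the desired profile in which Agent 1 only observes. We modify that model as follows.

Give Agent 1 the action set $\mathbb Y^1$. If $W^1(u^1_t\mid\xi_t)=0$, the pair $(v,\zeta)$ is replaced from time $t+1$ onward by a symbol $\dagger$, whose cost is $\max c$. The process $(\xi_t)$ and the measurements continue unchanged.

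**Step 1: The model is forgetting.** Every output of $W^1$ is impossible under some input. Under fixed actions, each time $t\ge1$ therefore triggers $\dagger$ with probability at least $1/|\Xi|$, independently of the other times. Drive two copies of the plant with the same $\xi_1,\xi_2,\dots$. They coincide at time $m$ if a trigger occurs at one of the times $1,\dots,m-1$. Hence $\varphi(m)\le(1-1/|\Xi|)^{m-1}$.

**Step 2: The profile is unchanged.** The rule $u^1_t=y^1_t$ almost surely never triggers $\dagger$, so the optimal costs do not increase.

Conversely, take any policy in the new model. The shared actions of Agent 1 are functions of shared measurements, so the rule of Agent 2 defines a policy in the old model with the same period. Run both models on the same noise. Their costs agree until $\dagger$ is reached, and afterwards the new cost is maximal. So the optimal costs do not decrease. ∎

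### 4.3 Examples and stronger forms of forgetting

**Example 4.1.** Let a sensor with inputs $\{1,2,3\}$ output one of the two symbols different from its input, uniformly at random. Any two rows overlap, so its Dobrushin coefficient is positive. It is nevertheless not minorized, and case (b) applies. If every sensor is followed by an erasure of arbitrarily small positive probability, case (a) applies instead.

The plant in Theorem 4.2(b) forgets by breaking down. The next two results show that the phenomenon persists under two stronger forms of forgetting, when noiseless measurements are available.

**Proposition 4.1.** *Every divisor-monotone family is the profile of a finite two-agent model with $\varphi(3)=0$.*

**Proposition 4.2.** *For every $\epsilon\in(0,1/4)$, there is a finite two-agent model with binary actions and measurements and with costs in $\{0,1\}$ such that:*

- *$\tau(\cdot\mid x,\mathbf u)\ge\epsilon\nu$ for one probability measure $\nu$ and all $(x,\mathbf u)$;*
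- *$J_K=0$ for every finite $K$, while $J_\infty\ge1-4\epsilon$.*

**Proofs.** See the Appendix.

## 5 Conclusion

For finite models under the average cost, inclusion of information structures is the only general relation among the optimal costs of different sharing periods. Open-loop forgetting together with minorized channels forces convergence to the completely decentralized cost, uniformly in the discount factor. Either assumption alone places no further restriction on the profile. We have not determined whether the logarithm in Theorem 4.1 can be removed, or what the best rate is for general Borel spaces.

## 6 Appendix

### 6.1 Proof of Corollary 3.1

We use the following classical fact [18]. Every recursively enumerable set is the set of inputs on which some register machine halts. The machine has finitely many registers with values in $\{0,1,2,\dots\}$, and starts with its input in the first register and zero in the others. Each instruction either increments a register, or branches on whether a register is zero and decrements it if it is not.

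Take such a machine for $\Lambda$. Use one counter per register and a spare counter $B$, and translate the machine as follows.

- Load the input by $[X_1\mathrel{+}=1,\ \text{mark}]^*$.
- Translate an increment as $[X\mathrel{+}=1]$.
- Translate a zero branch as $[X?]$.
- Translate a nonzero branch as $[X\mathrel{-}=1]\,\mathrm{Mult}_1(X)$. Its readings can vanish exactly when $X$ was positive.
- On halting, apply $[X\mathrel{-}=1]^*$ to each register and read all counters.

A run with $n\ge1$ marks and only zero readings exists if and only if $n\in\Lambda$. A run with a nonzero reading has price at least $1$, since all readings are integers. Hence $\theta_n=\mathbf 1\{n\notin\Lambda\}$.

Apply Proposition 3.1 with two binary symmetric sensors of crossover probability $1/4$. All increments are integers, so all probabilities and costs are rational. ∎

### 6.2 Proof of Proposition 4.1

Start from a two-agent model of Section 3.2 with the desired profile. Write $\chi_t=(v_t,\zeta_t)\in H$, and let $M$ bound the absolute value of the cost. Neither $H$ nor the dynamics of $\chi$ depends on the sensor of Agent 2. Enlarge $H$ to a set $H'$ by adding $|H|+1$ absorbing elements of cost $3M$.

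**Step 1: The model.** The new state is $(\xi_{t-1},\xi_t,\Pi_t,y^2_t)$. Here $\Pi_t$ is a fresh uniform permutation of $H'$, and $y^2_t=\Pi_t(\chi_t)$. Agent 2 measures $y^2_t$ and adds a report $\hat y_t\in H'$ to its action.

The plant computes $\hat\chi_t=\Pi_t^{-1}(\hat y_t)$ and charges the cost of $\hat\chi_t$. It draws $\chi_{t+1}$ by applying the old dynamics to $\hat\chi_t$.

Under fixed actions, the state at time $3$ is a function of $\xi_1,\xi_2,\xi_3,\Pi_2,\Pi_3$ and fresh noise. Hence $\varphi(3)=0$.

**Step 2: The profile.** Truthful reports reproduce the old model, so the optimal costs do not increase.

For the converse, note that $y^2_t$ is uniform and independent of $\chi_t$ and the past. Given these variables, a false report makes $\hat\chi_t$ uniform on $H'\setminus\{\chi_t\}$. The system is therefore equal in law to one in which $(y^2_t)$ is independent noise, and each false report moves $\chi$ to a uniformly chosen different point.

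In that system, condition on all the $\xi_t$ and all measurements. This fixes the actions. If there is no false report up to time $T$, the conditional expected cost at $T$ is that of the old model under the same actions.

Otherwise, the last false report up to $T$ leads to an added element with probability at least $1/2$. The conditional expected cost at $T$ is then at least $(3M-M)/2=M$, which is at least the old one.

The lower bound in Proposition 3.1(a) allows Agent 2 to observe independent noise, so it holds in the new model. ∎

### 6.3 Proof of Proposition 4.2

**Step 1: The model.** The state is $x=(y^1,y^2,e)$, with $y^i\in\{0,1\}$ and $e\in\{0,1\}^2\cup\{\bot\}$. Agent $i$ measures $y^i$. The cost is $0$ if $u^1=u^2$ and $e\in\{\bot,\mathbf u\}$, and it is $1$ otherwise. Write $c_t$ for the cost at time $t$. The initial state is $(0,0,(0,1))$, so $c_0=1$.

For $t\ge1$, draw independently a fair bit $r_t$ and a coin $B_t$ with $P(B_t=1)=\epsilon$. Set $B_0=0$, and let $\oplus$ denote addition modulo $2$.

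- If $B_t=1$, put $x_t=(r_t,r_t,\bot)$. This gives the minorization of $\tau$.
- If $B_t=0$, put $e_t=(r_t,\ r_t\oplus c_{t-1})$ and $y^i_t=e^i_t\oplus u^i_{t-1}$.

Say that Agent $i$ *deviates* at $t\ge1$ if $u^i_t\ne u^i_{t-1}\oplus y^i_t$. If nobody deviates at $t$, then $e_t\in\{\bot,\mathbf u_t\}$, and

$$c_t=u^1_t\oplus u^2_t=\begin{cases}u^1_{t-1}\oplus u^2_{t-1}&\text{if }B_t=1,\\ c_{t-1}&\text{if }B_t=0.\end{cases}\tag{5}$$

**Step 2: Finite $K$.** At each positive multiple $t$ of $2K$, the pair $\mathbf u_{t-1}$ is common information. Let Agent 1 deviate at such a time exactly when $u^1_{t-1}\ne u^2_{t-1}$, and let there be no other deviations.

By (5), once the cost is zero it stays zero. If instead $c_{t-1}=1$ at such a time $t$, then (5) shows that Agent 1 deviates. With probability $\epsilon$ we have $B_t=1$, and then $c_t=0$. So the cost is eventually zero almost surely, and $J_K=0$.

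**Step 3: No sharing.** Fix $\gamma\in\Gamma_\infty$ and a time $t$. Given all the coins and the past, each $y^i_s$ with $s\ge1$ is a fair bit. Hence, for each $i$ separately, the sequence $(y^i_s)$ is independent of $(B_s)$.

Let $T^i$ be the last time in $[1,t]$ at which Agent $i$ deviates, with $T^i=0$ if there is none. It is a function of $y^i_{[0,t]}$, and so is independent of the coins. By a union bound, with probability at least $1-4\epsilon$,

$$B_{T^i}=B_{T^i+1}=0\qquad\text{for }i=1,2.$$

On this event, let $T=\max(T^1,T^2)$. Then $c_T=1$, because either $T=0$, or the deviation at $T$ gives $e_T\notin\{\bot,\mathbf u_T\}$. Nobody deviates in $(T,t]$, and $B_{T+1}=0$. By (5) and induction, $c_s=u^1_s\oplus u^2_s=1$ for $T<s\le t$.

Thus $E^\gamma[c_t]\ge1-4\epsilon$ for every $t$, and $J_\infty\ge1-4\epsilon$. ∎
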